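# Optimal Active Roll-outs in Multi-chain MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner facing irreversible actions can protect itself by requesting simulated roll-outs from its current state, at the price of one time step per transition. Maillard, Mann, Ortner and Mannor bounded the resulting active regret by $\tilde O(\sqrt T)$ under several structural assumptions on the Markov decision process (MDP). We remove these assumptions and find the optimal rate. In every finite MDP with $S$ states, $A$ actions, bias span at most $H$ and gain gap at least $\gamma$, a polynomial-time algorithm given $H$ and $\gamma$ has active regret $\tilde O(\sqrt{HSAT}+HSA/\gamma^3)$ and requests $O(\log T)$ roll-out transitions. If the gain cannot increase along a transition, a case that covers the earlier theorem, $\gamma^{-3}$ improves to $\gamma^{-2}$. For horizons above an explicit threshold, we prove lower bounds that match both regret bounds and both roll-out counts up to logarithmic factors.

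**Keywords:** Reinforcement learning, Active regret, Multi-chain MDP, Minimax rates.

## 1. Introduction

In a multi-chain MDP, one action can lower the achievable reward rate forever. A learner that is never reset therefore needs information from outside its own trajectory. Maillard et al. (2019) proposed to supply it through roll-outs, which the learner designs itself and pays for in lost time.

**Motivation** Their Theorem 7 concerns MDPs made of regions of diameter $d$, each adjacent to the initial one. It assumes that adjacent regions can be entered with probability $p_0$ without risking a third region. It also assumes that nonzero transition probabilities are at least $p_{\min}$ and that action-gaps are $\gamma$-sharp. With the best tuning and up to logarithms, the main terms of their bound for A-ROGUE are

$$\Big(\frac1{p_0}+\frac1{p_{\min}}\Big)dS\sqrt{AT}+\frac1{p_0}\sqrt{\frac{dT}{\gamma}}+\frac{d^3S^2}{p_0^3\gamma^2}.\tag{1}$$

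The last term counts roll-out transitions. This leaves three questions:

(i) which MDPs can be learned with $O(\log T)$ roll-out transitions,

(ii) how many transitions are necessary, and

(iii) what the optimal active regret is.

**Previous work** Following Jaksch et al. (2010), the regret in weakly communicating MDPs has been brought down to the optimal leading order $\sqrt{HSAT}$ (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). There, no action lowers the optimal gain. Kosoy (2019) and Plaut et al. (2026) allow irreversible errors but rely on a mentor. Zurek and Chen (2024) give the sample complexity of multichain MDPs with a generative model, in terms of the bias span and a transient time. A generative model samples any state directly, whereas a roll-out must travel there. For a known model, Lee and Ryu (2025) and Zurek and Chen (2025) use the gain gap to bound the planning horizon that identifies gain-preserving actions. We use the same horizon. To our knowledge, (1) is the best earlier bound on active regret.

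**The intuitive cost of a gamble** A roll-out must last about $H/\gamma$ steps before a gain difference $\gamma$ stands out from transient effects. If the gain can only fall, the variance of its fall is at most its mean, and about $1/\gamma$ roll-outs per state-action pair suffice. If an action may be a gamble between a better and a worse region, about $1/\gamma^2$ are needed. This explains the two exponents.

**Contribution and outline** Section 2 defines two classes of MDPs. For suitable parameters, the larger one contains any finite MDP. Section 3 presents the algorithm SCREEN. Section 4 states its guarantee, the matching lower bound, and the resulting improvement of (1). Sections 5 and 6 contain the proofs.

## 2. Setup and Notations

**Setting** The MDP $M$ has $S$ states and $A$ actions. Sampling a pair $x=(s,a)$ gives a reward $r\in[0,1]$ with mean $\mu(x)$ and a next state $s'\sim p(\cdot|x)$. We write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f(s')$.

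At any time the learner either acts or requests a roll-out from its current state, with a policy and a stopping rule of its choice. It observes the roll-out, collects none of its rewards, and stays where it was. The letters $C,c$ denote positive universal constants that may change between lines.

### 2.1 Regret Definition

The horizon $T\ge2$ counts both the real actions and the $T_2$ roll-out transitions. Let $V_n(s)$ be the optimal expected reward in $n$ steps from $s$. The expected *active regret* is

$$\mathbb E[\mathfrak R_T]=V_T(s_1)-\mathbb E[\text{total reward of the real actions}].$$

The action-gap of $x=(s,a)$ is $\Delta_n(x)=V_n(s)-\mu(x)-P_xV_{n-1}$.

### 2.2 Measures of Complexity

**Definition 1** *Let $H\ge1$ and $\gamma\in(0,1]$. We write $M\in\mathcal M_3(H,\gamma)$ if some $\rho:\mathcal S\to[0,1]$ satisfies the following.*

*(a) Each pair $x=(s,a)$ is either* safe*, meaning $P_x\rho=\rho(s)$, or* harmful*, meaning $P_x\rho\le\rho(s)-\gamma$. Each state has a safe action.*

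*(b) The operator $Ff(s)=\max_{a:(s,a)\text{ safe}}\{\mu(s,a)+P_{s,a}f\}$ satisfies $\|F^n0-n\rho\|_\infty\le H$ for all $n\le T$.*

*We write $M\in\mathcal M_2(H,\gamma)$ if moreover*

*(c) $\rho(s')\le\rho(s)$ whenever $p(s'|s,a)>0$.*

Every finite MDP belongs to $\mathcal M_3(H,\gamma)$ for some $H,\gamma$ independent of $T$. Indeed, the multichain optimality equations $\max_aP_{s,a}\rho=\rho(s)$ and $Fh=\rho+h$ always have a solution, with $\rho$ the optimal gain (Puterman, 1994, Section 9.1). Then $F^nh=n\rho+h$, so (b) holds whenever $H\ge\mathrm{sp}(h)=\max h-\min h$. For $\gamma$ one can take the *gain gap*, the smallest positive value of $\rho(s)-P_{s,a}\rho$, or $1$ if there is none.

We write $M^{\rm safe}$ for $M$ restricted to its safe pairs.

**Discounted values** For $\kappa\in(0,1)$ and $\beta=1-\kappa$, put $Y_v=\kappa r+\beta v(s')$. The normalized optimal values solve $q^\star(x)=\mathbb E_xY_{v^\star}$ and $v^\star(s)=\max_aq^\star(s,a)$. They lie in $[0,1]$, as does the value $v^\pi$ of a policy $\pi$. We set $\sigma^2(x)=\mathrm{Var}_x(Y_{v^\star})$.

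## 3. The SCREEN Algorithm

### 3.1 High-level Description of SCREEN

SCREEN receives $T,H,\gamma$ and $\alpha\in\{2,3\}$. It consists of one *actor* and $\lceil8\ln T\rceil$ *testers*, each with its own data.

1. On the first real visit to a state, each tester uses roll-outs to guess its set of safe actions. Testers keep their data from one state to the next.
2. If a strict majority returns the same nonempty set, that set becomes the allowed set of the state. Otherwise all actions are allowed.
3. The actor chooses each real action among the allowed ones.

### 3.2 Details of SCREEN

**The optimistic learner** The actor and the testers all run the following routine OPT$(\kappa,\lambda,L)$. It keeps a table $q$, initially $1$, sets $v(s)=\max_aq(s,a)$, and plays greedily with fixed tie-breaking.

The samples of each pair $x$ are cut into consecutive blocks, block $j\ge0$ having size $2^j$. With $\widehat{\mathbb E}_{x,j}$ and $\widehat{\mathrm{Var}}_{x,j}$ the mean and variance under the empirical law of a block, let

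$$\mathcal B_{x,j}v=\widehat{\mathbb E}_{x,j}Y_v+\lambda\widehat{\mathrm{Var}}_{x,j}(Y_v)+\frac{24L}{\lambda2^j}.$$

An *episode* ends whenever a block is completed. OPT then repeats the following update until it no longer applies: if a pair $x$ with last completed block $j$ has $q(x)>\mathcal B_{x,j}v+2^{-j}$, set $q(x):=\mathcal B_{x,j}v$.

Monotone variance bonuses and disjoint doubling blocks come from MVP (Zhang et al., 2021, 2024). Discounting as a proxy for average reward follows Wei et al. (2020), and iterating to convergence after each doubling follows Zamir et al. (2026).

**The actor** Let $c_0$ be a small universal constant. The actor runs OPT on the real trajectory with

$$L=\lceil\log_2(2SAT)\rceil,\qquad\lambda=c_0L^{-4},\qquad\kappa=\min\Big\{L^3\sqrt{\tfrac{SA}{HT}},\tfrac1{2H}\Big\}.$$

Unvisited states have $v=1$, so their allowed sets are not needed in advance.

**A tester** For each pair $x=(s,a)$, add a state $y_x$ with a single action whose law is that of $x$. A roll-out from $y_x$ is simply a roll-out from $s$ that begins with $a$. The tester runs OPT on this MDP, which has $2SA$ pairs, with

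$$\kappa=\frac{\gamma}{64H},\qquad L=\Big\lceil C_2\log\frac{2HSA}\gamma\Big\rceil,\qquad\lambda=c_0\gamma^{\alpha-2}L^{-4}.$$

It gives up permanently after $B_0=\lceil C_1HSAL^7/\gamma^\alpha\rceil$ transitions. Here $C_1$ is large, and $C_2$ is then chosen so that $2SA\le B_0\le2^{L-1}$.

At a new real state $s$, the tester queries $y=s$ and then each $y=y_{s,a}$. A query consists of rounds $n=1,2,\dots$, each as follows.

1. If $v(y)<v(s)-\gamma/2$, end the query without starting the round.
2. *Evaluate.* Roll out the greedy policy from $y$ for $\lceil\kappa^{-1}\ln(64/\gamma)\rceil$ steps. From the rewards $r_0,r_1,\dots$ compute $X_n=v(y)-\kappa\sum_t\beta^tr_t$. These samples are not given to OPT.
3. *Learn.* Roll out the greedy policy from $y$ again and give the samples to OPT. Stop with probability $\kappa$ after each step, and also when a block is completed.
4. End the query if $\sum_{i\le n}(X_i+\lambda X_i^2)+6L/\lambda\le n\gamma/8$.

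The tester declares $a$ safe if $v(y_{s,a})\ge v(s)-\gamma/2$ at the end of its query.

Each update of OPT lowers an entry by at least $2^{-L}$. The running time is therefore polynomial in $S,A,H,1/\gamma$ and $T$.

## 4. Performance Guarantees

**Theorem 2 (Bound on active regret)** *Let $\alpha\in\{2,3\}$. SCREEN always satisfies*

$$T_2\le B:=C\,\frac{HSA}{\gamma^\alpha}\log^7\Big(\frac{2HSA}\gamma\Big)\log T.$$

*In every $M\in\mathcal M_\alpha(H,\gamma)$ and from every initial state,*

$$\mathbb E[\mathfrak R_T]\le C\sqrt{HSAT}\,\log^3(2SAT)+2B.$$

**Theorem 3 (Lower bound)** *Let $\alpha\in\{2,3\}$, $S\ge12$, $A\ge2$, $H\ge\log_2S$, $\gamma\le1/24$ and $T\ge CHSA/\gamma^{\alpha+1}$. Let $R$ be the worst-case expected active regret of any algorithm over $\mathcal M_\alpha(H,\gamma)$. Then*

$$R\ge c\Big(\sqrt{HSAT}+\frac{HSA}{\gamma^\alpha}\Big).$$

*Moreover, in some MDP of the class, $\mathbb E[T_2]\ge c\,\frac{HSA}{\gamma^\alpha}\ln\frac{\gamma T}{8R}$.*

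In particular, as $T$ grows, any algorithm with regret $\tilde O(\sqrt T)$ needs order $HSA\gamma^{-\alpha}\log T$ roll-out transitions.

**Corollary 4 (The setting of Maillard et al.)** *Let $d\ge1$ and $\gamma\in(0,1]$. Suppose the states are partitioned into $I\le S$ regions, and:*

- *within a region, any state can be reached from any other in expected time at most $d$;*
- *if some pair of a region $\mathfrak S$ can enter another region $\mathfrak S'$, then some pair of $\mathfrak S$ enters $\mathfrak S'$ with probability at least $p_0$ and otherwise stays in $\mathfrak S$;*
- *nonzero transition probabilities are at least $p_{\min}$;*
- *for each $x$ and $1\le n<T$, either $\Delta_n(x)\le d$ or $\Delta_n(x)>\gamma n$.*

*Then SCREEN with $\alpha=2$, $H=24Id/p_0$ and gap $\gamma/2$ has*

$$\mathbb E[\mathfrak R_T]=\tilde O\Big(\sqrt{\frac{IdSAT}{p_0}}+\frac{IdSA}{p_0\gamma^2}+\frac d{p_0p_{\min}\gamma}\Big).$$

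Compared with (1), the factor $d/p_0$ in the leading term is replaced by its square root, and $S$ by $\sqrt{IS}$. Neither $1/p_{\min}$ nor $1/\gamma$ multiplies $\sqrt T$. The roll-out cost is linear in $d/p_0$ instead of cubic, and regions need not be adjacent to the initial one. The last term is at most $(d/(p_0\gamma))^2+p_{\min}^{-2}$, so (1) dominates it whenever (1) is below $T$. Our leading term does carry a higher power of the logarithm.

**Remark (number of actions)** The roll-out count printed in the earlier theorem is only logarithmic in $A$. A factor $A$ is missing there: if just one of $A$ initial actions avoids a trap, order $A$ transitions are needed to find it. Theorem 3 confirms that our linear dependence is necessary.

**Remark (unknown parameters)** The classes grow with $H$ and $1/\gamma$. Taking $\alpha=3$ and $H=1/\gamma=\log T$ thus gives regret $\tilde O(\sqrt{SAT})$ with polylogarithmically many roll-out transitions in any fixed finite MDP, once $T$ is large enough.

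**Overview of the proof** With a horizon of order $H/\gamma$, discounted values separate safe from harmful actions (Section 5.1). We then bound the total Bellman error of OPT by the variance of $v^\star$ plus a term linear in the number of pairs (Section 5.2). Linearity matters here: an additive $S^2A$ term, as in Zamir et al. (2026), would spoil the rates of Theorem 2. This one bound controls both the testers (Section 5.3) and the actor (Section 5.4). Section 5.5 proves Corollary 4.

## 5. Regret Analysis (Proof of Theorem 2)

### 5.1 Preliminary results

#### 5.1.1 Discounted values and gain

**Lemma 5** *Let $M\in\mathcal M_3(H,\gamma)$ and $\kappa\ge1/T$.*

*(i) $V_T\le T\rho+6H/\gamma$.*

*(ii) In $M^{\rm safe}$, $\|v^\star-\rho\|_\infty\le3\kappa H$. The same holds in $M$ if $3\kappa H\le\gamma$.*

**Proof** Let $Gf=Ff-\rho$ and $\xi=H/T$. Safe pairs preserve $\rho$, so $G^n0=F^n0-n\rho$. Define

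$$h^+=\min_{0\le n<T}(G^n0-n\xi)\in[-2H,0],\qquad h^-=\max_{0\le n<T}(G^n0+n\xi)\in[0,2H].$$

By monotonicity, $Gh^+\le\xi+\min_{1\le n\le T}(G^n0-n\xi)\le\xi+h^+$, since the term $n=T$ is at most the term $n=0$. Likewise $Gh^-\ge h^--\xi$. Hence every pair $x=(s,a)$ satisfies

$$\mu(x)+P_xh^+\le\rho(s)+h^+(s)+\xi+3H\,\mathbb I\{x\text{ not safe}\}.\tag{2}$$

Under any policy, $\rho(s_t)$ is a supermartingale in $[0,1]$, so at most $1/\gamma$ harmful pairs are played in expectation. Summing (2) gives (i).

For (ii), let $v^\pm=\rho+\kappa(h^\pm\pm2H)\pm\xi$. For a safe pair, $h^++2H\ge0$ gives

$$\kappa\mu(x)+\beta P_xv^+\le\beta\rho(s)+\kappa\big(\mu(x)+P_xh^++2H\big)+\beta\xi\le v^+(s).$$

For a harmful pair, the left side is at most $\rho(s)-\gamma+3\kappa H+\xi$, which is at most $v^+(s)$ when $3\kappa H\le\gamma$. Thus $v^\star\le v^+$. The reversed computation, with the action attaining $Fh^-$, gives $v^\star\ge v^-$. Finally $\|v^\pm-\rho\|_\infty\le3\kappa H$. ∎

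#### 5.1.2 Cumulative variance

The next lemma is a multi-chain form of the span-based variance bounds of Zurek and Chen (2024) and Zamir et al. (2026).

**Lemma 6** *Suppose $\kappa H\le1$ and $\|v^\star-\rho\|_\infty\le3\kappa H$. For any policy and any deterministic, nonincreasing, summable weights $c_t\in[0,1]$,*

$$\mathbb E\sum_tc_t\sigma^2(x_t)\le3\,\mathbb E\sum_tc_t\mathrm{Var}_{x_t}(\rho)+C\kappa H\Big(1+\kappa\sum_tc_t\Big),\qquad\mathbb E\sum_tc_t\mathrm{Var}_{x_t}(\rho)\le3.$$

**Proof** Let $f$ take values in $[0,b]$. Summation by parts gives $|\mathbb E\sum_tc_t(f(s_t)-P_{x_t}f)|\le b$. Also, if $f(s)-P_xf\le u$ with $u\ge0$, then

$$\mathrm{Var}_x(f)\le P_xf^2-f(s)^2+2bu.$$

Taking $f=\rho$ and $u=\rho(s)-P_x\rho$ proves the second claim.

Next take $f=v^\star-\rho+3\kappa H$, $b=6\kappa H$ and $u=v^\star(s)-\beta P_xv^\star$. Since $u\le v^\star(s)-P_xv^\star+\kappa$, we get $\mathbb E\sum_tc_t\mathrm{Var}_{x_t}(f)\le b^2+2b(1+\kappa\sum_tc_t)$. The first claim follows from $\sigma^2(x)\le3\kappa^2+3\mathrm{Var}_x(\rho)+3\mathrm{Var}_x(f)$. ∎

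#### 5.1.3 High probability events

Here and in Section 5.2, OPT runs in an arbitrary MDP with $N\le2^{L-1}$ pairs, up to a stopping time $\tau\le2^{L-1}$. We assume $L\ge2$ and $\lambda\le c_0L^{-4}$, and we put $\theta=\lambda L^2$. At step $t$, OPT plays $x_t=(s_t,a_t)$ and observes $s_t'$.

We also assume that there are Bernoulli$(\beta)$ coins $\omega_t$, each independent of the past and of the current sample, such that

$$s_{t+1}=s_t'\quad\text{unless }\omega_t=0\text{ or an episode ends at }t.\tag{3}$$

For a tester these are the stopping coins. For the actor, (3) holds with fictitious coins.

Let $\mathbb V_t(f)$ be the conditional variance of $\omega_tf(s_t')$ for fixed $f$. It is at least $\mathrm{Var}_{x_t}(\beta f)$. Let $|f|_0$ be the size of the support of $f$. For a $[0,1]$-valued function $Y$ of a sample and $\vartheta\le1/2$, define

$$\mathrm{dev}^\vartheta_{x,j}(Y)=|\widehat{\mathbb E}_{x,j}Y-\mathbb E_xY|+\vartheta\widehat{\mathrm{Var}}_{x,j}(Y),\qquad Z^\vartheta_{x,j}(Y)=\vartheta2^j\big(\mathrm{dev}^\vartheta_{x,j}(Y)-4\vartheta\mathrm{Var}_x(Y)\big).$$

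We regard all blocks $j<L$ of all pairs as drawn independently in advance.

**Lemma 7** *With probability at least $1-4^{-L}$, the following hold for all $x$, all $j<L$, all $f:\mathcal S\to[0,1]$ and all time intervals $J$ of the run:*

$$\mathcal B_{x,j}v^\star\ge q^\star(x),\qquad Z^{2\lambda}_{x,j}(Y_{v^\star})\le6L,\tag{4}$$

$$\sum_{x,j}\big(Z^\theta_{x,j}(\beta f)-6L\big)_+\le7L|f|_0,\tag{5}$$

$$\sum_{t\in J}\big(\beta P_{x_t}f-\omega_tf(s_t')\big)\le\theta\sum_{t\in J}\mathbb V_t(f)+7L|f|_0/\theta.\tag{6}$$

**Proof** For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$ and $e^{u+u^2}\le1+u+4u^2$.

Let $\delta=q^\star(x)-\widehat{\mathbb E}_{x,j}Y_{v^\star}$. The first inequality and Markov's inequality give, except with probability $e^{-6L}$,

$$\delta\le\tfrac\lambda2\big(\widehat{\mathrm{Var}}_{x,j}(Y_{v^\star})+\delta^2\big)+12L/(\lambda2^j).$$

When $\delta>0$ we have $\lambda\delta^2/2\le\delta/2$, so this gives the first part of (4). The second inequality, applied to $\pm\vartheta(Y-\mathbb E_xY)$, gives $\mathbb Ee^{Z}\le2$. Thus (4) fails with total probability at most $3NLe^{-6L}\le2^{-6L}$.

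Now fix $f$ with $|f|_0=n\ge1$. By independence of the blocks, the exponential of the left side of (5) has mean at most $(1+2e^{-6L})^{NL}\le e$. So (5), with $6L$ in place of $7L$, fails with probability at most $e^{1-6Ln}$.

For (6), use $e^u\le1+u+u^2$, Ville's maximal inequality, and a union bound over the start of $J$. With $6L$ in place of $7L$, it fails with probability at most $2^Le^{-6Ln}$.

At most $2^{4Ln}$ functions with support size $n$ take values in $2^{-3L}\mathbb Z$. A union bound over these functions and over $n$ costs at most $2\cdot2^{-3L}$. Finally, rounding any $f$ down to this grid does not enlarge its support, and changes the sums in (5) and (6) by at most $1$. ∎

### 5.2 Cumulative estimation error

Write $q_t,v_t$ for the tables at step $t$, and let $e_t=(q_t(x_t)-\kappa\mu(x_t)-\beta P_{x_t}v_t)_+$. Each pair completes at most $L-1$ blocks, so the number $K$ of episodes is at most $NL$. Also $K\le\tau<2^L$.

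**Proposition 8** *If $c_0$ is small enough, then on the event of Lemma 7 we always have $q\ge q^\star$, and*

$$\sum_{t\le\tau}e_t\le C\lambda\sum_{t\le\tau}\sigma^2(x_t)+CNL^2/\lambda,$$

*with $C$ independent of $c_0$.*

Since $e_t\le1$, the same bound holds in expectation. The proof splits $v_t-v^\star$ along dyadic ranges of episodes and then into sparse layers. A dyadic decomposition of value iterates is also used, with a generative model, in arXiv:2612.20059.

**Proof** On $[0,1]$-valued samples, the map $Y\mapsto\widehat{\mathbb E}Y+\lambda\widehat{\mathrm{Var}}(Y)$ has nonnegative partial derivatives summing to one. Hence $\mathcal B_{x,j}$ is monotone and 1-Lipschitz. By (4) and induction over the updates, $q\ge q^\star$.

**Step 1: decomposition.** Let $q^1\ge\dots\ge q^K$ be the tables of the episodes, and set $q^k=q^\star$ for $K<k\le2^L$. For a step $t$ in episode $k$, put $k_i=2^i\lceil k/2^i\rceil$ for $0\le i\le L$. Thus $v^{k_0}=v_t$ and $v^{k_L}=v^\star$. For $0\le i<L$, $1\le m\le L$ and $\eta_m=2^{-m}$, define

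$$D^i_t=v^{k_i}-v^{k_{i+1}},\qquad f^{im}_t=\min\{(D^i_t/\eta_m-1)_+,1\}.$$

Then

$$0\le D_t^i-\sum_m\eta_mf_t^{im}\le2^{-L}.\tag{7}$$

An *$i$-period* is a maximal time interval on which $k_i$ is constant. On it, $D_t^i$ and $f_t^{im}$ do not depend on $t$. The ranges $[k_i,k_{i+1}]$ of distinct $i$-periods have disjoint interiors, and $v^k$ decreases in $k$. Therefore

$$\sum_{i\text{-periods}}\eta_m|f^{im}|_0\le\sum_{i\text{-periods}}\|D^i\|_1\le N.\tag{8}$$

Put $W_{im}=\eta_m\sum_t\mathbb V_t(f_t^{im})$, $W=\sum_{i,m}W_{im}$ and $\Sigma=\sum_t\sigma^2(x_t)$.

**Step 2: sampling errors.** Let $j_t$ be the last block of $x_t$ completed before step $t$, and define

$$b_t=2^{-j_t}+\max_{j_t\le j<L}\ \max_{0\le i\le L}\big|\mathcal B_{x_t,j}v^{k_i}-\mathbb E_{x_t}Y_{v^{k_i}}\big|.$$

At the at most $N$ first visits to a pair, set $b_t=1$ instead. The update rule gives $e_t\le b_t$.

By (7), $v^{k_i}$ equals $v^\star$ plus at most $L^2$ of the terms $\eta_mf_t^{i'm}$, up to an error $L2^{-L}$. Applying Cauchy–Schwarz to the empirical variance and using $2\lambda L^2\eta_m^2\le\theta\eta_m$, we get

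$$b_t\le\max_{j\ge j_t}\Big[\mathrm{dev}^{2\lambda}_{x_t,j}(Y_{v^\star})+\sum_{i,m}\eta_m\mathrm{dev}^\theta_{x_t,j}(\beta f_t^{im})\Big]+\frac{25L}{\lambda2^{j_t}}+2L2^{-L}.$$

By (4), the first deviation is at most $8\lambda\sigma^2(x_t)+3L/(\lambda2^j)$. For the others,

$$\mathrm{dev}^\theta_{x_t,j}(\beta f)\le4\theta\mathbb V_t(f)+\frac{6L}{\theta2^j}+\frac{(Z^\theta_{x_t,j}(\beta f)-6L)_+}{\theta2^j}.$$

At most $2^{j+1}$ steps have $(x_t,j_t)=(x,j)$, so $\sum_t2^{-j_t}\le2NL$. Also, at most $2^{j+2}$ steps have $x_t=x$ and $j_t\le j$. By (5), the last fraction, summed over $j\ge j_t$ and over one $i$-period, is thus at most $28L|f^{im}|_0/\theta$. By (8), these fractions contribute at most $28NL^3/\theta=28NL/\lambda$ in total. Hence

$$\sum_tb_t\le8\lambda\Sigma+4\theta W+CNL^2/\lambda.\tag{9}$$

It remains to bound $W$.

**Step 3: total drift.** Let $\mathcal A_tf=\beta P_{x_t}f-f(s_t)$. By (3), for $f$ with values in $[0,1]$, the sum of $\omega_tf(s_t')-f(s_t)$ over one episode is at most $1$. Applying (6) on each $i$-period and then (8) gives

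$$\eta_m\sum_t\mathcal A_tf_t^{im}\le U_{im}:=\eta_mK+\theta W_{im}+7NL/\theta.\tag{10}$$

Since $\mathbb V_t(f^2)\le4\mathbb V_t(f)$, the same argument gives

$$\eta_m\sum_t\mathcal A_t\big[(f_t^{im})^2\big]\le4U_{im}.\tag{11}$$

The sum $U=\sum_{i,m}U_{im}$ is at most $\theta W+CNL^2/\lambda$.

**Step 4: one-sided drift.** Let $g_t^i=v_t-v^{k_i}\ge0$. We claim that

$$\mathcal A_tg_t^i\ge-2b_t.\tag{12}$$

This is trivial at first visits. Otherwise, greediness gives $g_t^i(s_t)\le q_t(x_t)-q^{k_i}(x_t)$. If this difference is zero, (12) holds. If it is not zero, then

$$q^{k_i}(x_t)\ge\mathbb E_{x_t}Y_{v^{k_i}}-b_t.$$

For $k_i>K$ this follows from the Bellman equation. For $k_i\le K$, the entry was last set after step $t$, to a value $\mathcal B_{x_t,j}v'$ with $j\ge j_t$ and $v'\ge v^{k_i}$, so it follows from monotonicity. Together with $q_t(x_t)\le\mathbb E_{x_t}Y_{v_t}+b_t$, this proves (12).

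By (7) and (10), $\sum_t\mathcal A_tg_t^i\le U+L$. With (12) this yields $\sum_t(\mathcal A_tg_t^i)_+\le U+L+2\sum_tb_t$. Since $D_t^i=g_t^{i+1}-g_t^i$, a second use of (12) gives

$$\sum_t(-\mathcal A_tD_t^i)_+\le U+L+4\sum_tb_t.\tag{13}$$

**Step 5: from drift to variance.** Let $\psi(u)=\int_0^u\min\{(z/\eta_m-1)_+,1\}\,dz$. It is convex with a $1/\eta_m$-Lipschitz derivative, so

$$\tfrac{\eta_m}2\big(\psi'(u')-\psi'(u)\big)^2\le\psi(u')-\psi(u)-\psi'(u)(u'-u).$$

Take $u=D_t^i(s_t)$ and $u'=\omega D_t^i(s')$. Integrate over $s'\sim p(\cdot|x_t)$ and an independent coin $\omega$, holding the function $D_t^i$ fixed. As $\psi(0)=\psi'(0)=0$ and $0\le\psi'\le1$,

$$\tfrac{\eta_m}2\mathbb V_t(f_t^{im})\le\mathcal A_t\psi(D_t^i)+(-\mathcal A_tD_t^i)_+.$$

Moreover $\psi(D_t^i)=\frac{\eta_m}2(f_t^{im})^2+\sum_{m'<m}\eta_{m'}f_t^{im'}$. Summing over $t$ with (10), (11) and (13) gives $W_{im}/2\le3U+L+4\sum_tb_t$.

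Now sum over the $L^2$ pairs $(i,m)$, and use (9) and $\theta L^2\le c_0$:

$$\theta W\le Cc_0\big(\theta W+\lambda\Sigma+NL^2/\lambda\big).$$

For small $c_0$ this implies $\theta W\le\lambda\Sigma+NL^2/\lambda$. Substituting in (9) finishes the proof. ∎

### 5.3 Total number of roll-outs

Theorem 2 is trivial for $T<64H/\gamma$, so assume $T\ge64H/\gamma$. With the tester's $\kappa$, Lemma 5 gives

$$|v^\star(s)-\rho(s)|\le\gamma/16,\qquad|q^\star(x)-P_x\rho|\le\gamma/16.\tag{14}$$

**Lemma 9** *Let $M\in\mathcal M_\alpha(H,\gamma)$. Given any fixed sequence of distinct states, a tester returns all their safe sets correctly, without giving up, with probability at least $3/4$.*

**Proof** Call a round *optimistic* if $v\ge v^\star$ at its start. Write $\mathbb E_n$ for expectation given the history at the start of round $n$. With $y$, $v$ and the greedy policy $\pi$ taken at that moment, let

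$$w_n=v(y)-v^\pi(y),\qquad\Sigma_n=\mathbb E^\pi_y\sum_{t\ge0}\beta^t\sigma^2(x_t).$$

If the budget cuts an evaluation short, we complete it fictitiously. Then $|X_n|\le1$ and $w_n\le\mathbb E_nX_n\le w_n+\gamma/64$.

**Step 1: the answers are correct.** Since $e^{u-u^2}\le1+u$, Ville's inequality shows that within one query, except with probability $e^{-6L}$,

$$\sum_{i\le n}\mathbb E_iX_i\le\sum_{i\le n}(X_i+\lambda X_i^2)+6L/\lambda\quad\text{for all }n.$$

There are at most $2SA$ queries. So with probability at least $7/8$, this holds for all of them and $q\ge q^\star$ throughout.

On that event, a query ended by rule 4 has $v(y)\le v^\star(y)+\gamma/8$, because $v$ only decreases. Thus, after the query at $s$, (14) gives

$$\rho(s)-\gamma/16\le v(s)\le\rho(s)+3\gamma/16.$$

A safe pair $x$ always has $v(y_x)\ge\rho(s)-\gamma/16$ and is accepted. A harmful pair is either rejected by rule 1, or ends with $v(y_x)\le\rho(s)-13\gamma/16$ and is rejected then.

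**Step 2: variance of an optimistic round.** We claim that

$$\lambda\Sigma_n\le Cc_0(\gamma+w_n).\tag{15}$$

Lemma 6 with $c_t=\beta^t$ gives $\Sigma_n\le C$, which proves (15) for $\alpha=3$. For $\alpha=2$, condition (c) and (14) give, for every pair $x=(u,a)$,

$$\mathrm{Var}_x(\rho)\le\rho(u)-P_x\rho\le2\big(v^\star(u)-q^\star(x)\big).$$

View the trajectory of $\pi$ from $y$ as a trajectory of $M$ from the real state $s$. The expected discounted sum of $v^\star(s_t)-q^\star(x_t)$ along it is $v^\star(s)-v^\pi(y)$. This is at most $w_n+\gamma/2$, since rule 1 did not end the query. Lemma 6 now gives (15).

Continue the evaluation trajectory forever and let $\zeta=\sum_t\beta^t\big(q^\star(x_t)-\kappa r_t-\beta v^\star(s_{t+1})\big)$. Then $\mathbb E_n\zeta=0$ and $\mathbb E_n\zeta^2\le\Sigma_n$. Telescoping gives $X_n=\Gamma+\zeta$, where $\Gamma\ge0$ is the sum of $v(y)-v^\star(y)$, the discounted gaps $v^\star(s_t)-q^\star(x_t)$, and the omitted tail of the return.

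As $|X_n|\le1$, we have $X_n^2\le2\Gamma+2\zeta^2$, whether $\Gamma\le1$ or not. Consequently

$$\mathbb E_n[X_n+\lambda X_n^2]\le2w_n+\gamma/32+2\lambda\Sigma_n.\tag{16}$$

**Step 3: counting rounds.** Number the rounds $1,\dots,\nu$ across all queries, so that $\nu\le B_0$. The expected number of non-optimistic rounds is at most $B_04^{-L}\le1$. They add only a constant to the expected sums of (15) and (16).

In each query, rule 4 fails in every round but the last. Therefore

$$\nu\gamma/8\le\sum_{n\le\nu}(X_n+\lambda X_n^2)+CSAL/\lambda.\tag{17}$$

During a learning roll-out, $v$ and $\pi$ are fixed, and $(v-v^\pi)(s_t)\le e_t+\beta P_{x_t}(v-v^\pi)$. So $w_n$ is at most the expected sum of $e_t$ over that roll-out, plus the probability that a completed block or the budget interrupts it. There are at most $2SAL+1$ interruptions in all. Proposition 8 gives

$$\mathbb E\sum_nw_n\le C\lambda\,\mathbb E\sum_n\Sigma_n+CSAL^2/\lambda.$$

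Insert (15). For small $c_0$ the terms $w_n$ on the right are absorbed, leaving $\mathbb E\sum_nw_n\le Cc_0\gamma\,\mathbb E\nu+CSAL^2/\lambda$. Then (15)–(17) yield

$$\tfrac\gamma8\,\mathbb E\nu\le\big(\tfrac1{32}+Cc_0\big)\gamma\,\mathbb E\nu+CSAL^2/\lambda.$$

No constant so far depends on $c_0$. Fixing $c_0$ small gives $\mathbb E\nu\le CSAL^6/\gamma^{\alpha-1}$.

A round uses at most $CLH/\gamma$ transitions in conditional expectation. For large $C_1$ the expected total is thus at most $B_0/8$. By Markov's inequality, the tester gives up with probability at most $1/8$. ∎

### 5.4 Upper bound on the regret

The budgets give $T_2\le\lceil8\ln T\rceil B_0\le B$.

Consider first an ideal actor that makes $T$ steps in $M^{\rm safe}$. If $\kappa=1/(2H)$, then $T\le2L^3\sqrt{HSAT}$ and the theorem is trivial. Otherwise $\kappa=L^3\sqrt{SA/(HT)}\ge1/T$. Lemmas 5 and 6 and Proposition 8 then give

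$$\mathbb E\sum_te_t\le C(\kappa^2HT+SAL^6).$$

We have $\kappa\mu(x_t)\ge v_t(s_t)-\beta P_{x_t}v_t-e_t$. Telescoping within each of the at most $SAL$ episodes gives

$$\kappa\,\mathbb E\sum_t\mu(x_t)\ge\kappa\,\mathbb E\sum_tv_t(s_t)-SAL-\mathbb E\sum_te_t.$$

Except with probability $4^{-L}$, $v_t\ge\rho-3\kappa H$. Also, $\rho(s_t)$ is a martingale. Hence

$$T\rho(s_1)-\mathbb E\sum_t\mu(x_t)\le C\big(\kappa HT+SAL^6/\kappa\big)\le CL^3\sqrt{HSAT}.\tag{18}$$

Now present the states of this ideal trajectory to the testers, in order of first visit. Given the trajectory, the testers are independent. By Lemma 9 and Hoeffding's inequality, a strict majority is correct throughout, except with probability $\exp(-\lceil8\ln T\rceil/8)\le1/T$.

Couple SCREEN with this process. When the majority is correct, its real trajectory is the ideal one with at most $B$ final steps removed. By Lemma 5(i) and (18),

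$$\mathbb E[\mathfrak R_T]\le6H/\gamma+CL^3\sqrt{HSAT}+B+1.$$

This proves Theorem 2. ∎

### 5.5 Local diameter and sharp action-gaps

We now prove Corollary 4. Let $d'=3d/p_0$ and $H_0=2Id'$, so that $H=4H_0$. We may assume

$$T\ge C\big(d'/(p_{\min}\gamma)+IH/\gamma^2\big)\tag{19}$$

for a large $C$, since otherwise the trivial bound $T$ suffices. We show that $M\in\mathcal M_2(H,\gamma/2)$. Call $n$ *late* if $n_0:=\lfloor T/2\rfloor-2\le n\le T-2$.

**Step 1: levels.** If $s'$ can be reached from $s$ in expected time $u$, then $V_n(s')\le V_n(s)+u$. We may take $u=d$ within a region. We may take $u=(d+1)/p_0+d\le d'$ when the region of $s'$ can be entered from that of $s$. Also, for $x=(s,a)$,

$$|\Delta_{n+1}(x)-(V_n(s)-P_xV_n)|\le1.\tag{20}$$

For each possible passage $\mathfrak S\to\mathfrak S'$, fix a pair $x=(s,a)$ given by the second hypothesis, with entry probability $p\ge p_0$. Fix $s'\in\mathfrak S'$ and let $\delta_n=V_n(s)-V_n(s')\ge-d'$. By (20), $|\Delta_{n+1}(x)-p\delta_n|\le2d$. Sharpness then forces either $\delta_n\le d'$ or $\delta_n>\gamma n-2d$.

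Since $|\delta_{n+1}-\delta_n|\le1$, (19) implies that the same case holds for all late $n$. In the first case, join the two regions by an undirected edge. Call the connected components *levels*.

For late $n$, $V_n$ has span at most $H_0$ on each level. If a level can be reached from a different one, all its values are lower by at least $\gamma n-2d-2H_0\ge\gamma n/2$. In particular, a level is never re-entered.

**Step 2: leaking pairs.** Say that $x$ *leaks* if it leaves its level with probability $p>0$. For late $n$, (19) and (20) give

$$\Delta_{n+1}(x)\ge p_{\min}\gamma n/2-d'-1>d.$$

Hence $\gamma n<\Delta_{n+1}(x)\le1+H_0+pn$, and so $p\ge\gamma/2$. Any policy therefore plays at most $2I/\gamma$ leaking pairs in expectation.

Leaking pairs are not optimal at late horizons. So each state has a non-leaking action, and $V_{n+1}=FV_n$ for late $n$, where $F$ maximizes over non-leaking pairs.

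**Step 3: the function $\rho$.** Work within one level. Comparing $F^k0$ with $F^kV_{n_0}=V_{n_0+k}$ gives $\mathrm{sp}(F^k0)\le2H_0$ for $k\le\lceil T/2\rceil$. The sequence $\max F^k0$ is subadditive, and $\min F^k0$ is superadditive.

On this level set $\rho=\lim_k\max F^k0/k$. Fekete's lemma gives $\min F^k0\le k\rho\le\max F^k0$. Thus $\|F^k0-k\rho\|_\infty\le2H_0$ for $k\le\lceil T/2\rceil$. Composing two such ranges gives (b) with $H=4H_0$.

**Step 4: conditions (a) and (c).** The proof of (2) uses only (b) and the fact that the pairs in $F$ preserve $\rho$. So (2) holds with "leaking" in place of "not safe". Let $\bar\rho(s)$ be the maximum of $\rho$ over the states reachable from $s$. For late $n$,

$$n\rho(s)-H\le V_n(s)\le n\bar\rho(s)+CIH/\gamma.$$

If $\bar\rho(s)$ were attained at some $s'$ in another level, then $V_n(s)\le V_n(s')+CIH/\gamma$. By (19), this contradicts Step 1. So $\bar\rho=\rho$, which is (c).

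It follows that $\|V_n-n\rho\|_\infty\le\gamma n/8$. For a leaking pair, (20) gives $\gamma n<1+n(\rho(s)-P_x\rho)+\gamma n/4$. Hence $\rho(s)-P_x\rho\ge\gamma/2$, which is (a). Theorem 2 now applies. ∎

## 6. Lower Bounds (Proof of Theorem 3)

We adapt the hard instance of Jaksch et al. (2010) by placing it behind an irreversible choice and a waiting state. We use the chain rule for relative entropy, Pinsker's inequality, and the Bretagnolle–Huber inequality $\mathbb P(\mathcal E^c)+\mathbb Q(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ (Lattimore and Szepesvári, 2020, Chapters 14–15).

### 6.1 The instances

Let $n$ be the largest integer with $2^{n+1}+4\le S$. The states are $s_1,z,w,s^+,s^-$ and a complete binary tree of depth $n$. Any remaining states are isolated and absorbing. The number of pairs at leaves is $N_0=2^nA\ge\max\{8,SA/6\}$, and $n+1\le H$.

The reward is $1$ at $s^+$, $0$ at $s^-$, $\frac12+\gamma$ at $z$, and $\frac12$ elsewhere. The transitions are as follows, with unassigned probability placed on a self-loop.

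- At $s_1$, action 1 leads to the absorbing state $z$, and the other actions lead to $w$.
- From $w$, the root of the tree is entered with probability $p_w$.
- At inner nodes, action 1 moves left and the other actions move right.
- A leaf pair $x$ moves to $s^\pm$ with probability $p_\ell(\frac12\pm\epsilon_x)$.
- From $s^\pm$, the process returns to $w$ with probability $p_r$.

In $M_0$ all $\epsilon_x$ are zero. In $M_x$, the single pair $x$ has $\epsilon_x=\epsilon\le1/4$. One sample of $x$ has relative entropy $-\frac{p_\ell}2\ln(1-4\epsilon^2)\le3p_\ell\epsilon^2$ from $M_0$ to $M_x$.

**Case $\alpha=2$.** Take $p_w=1$ and $p_\ell=p_r=1/H$. A cycle from $w$ has mean length $n+1+2H\in[2H,3H]$ under every policy. In $M_x$, its optimal gain is $\frac12+g$, where $g=H\epsilon/(n+1+2H)\in[\epsilon/3,\epsilon/2]$.

On the cycle, let $h(s)$ be the largest expected sum of $\mu-\frac12-g$ until the next entry into $w$. This function solves the optimality equation. It equals $H(\pm\frac12-g)$ at $s^\pm$ and lies in $[-H\epsilon,H\epsilon]$ elsewhere, so its span is $H$. The same holds in $M_0$ with $g=0$.

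Choose $\epsilon\le6\gamma$ so that $g=2\gamma$, and let $\rho$ be the optimal gain. Extend $h$ by $h(z)=0$ and $h(s_1)=\frac12-\rho(s_1)$, which leaves its span unchanged. The only harmful pairs are at $s_1$, and each loses exactly $\gamma$. So all instances lie in $\mathcal M_2(H,\gamma)$.

**Case $\alpha=3$.** Take $p_w=4\gamma/H$, $p_\ell=1$, $p_r=0$ and $\epsilon=2\gamma$. Every pair lowers the expected optimal gain $\rho$ by $0$, $\gamma$ or $2\gamma$. We have $|\mu-\rho|\le2\gamma$ before absorption and $\mu=\rho$ afterwards. Absorption takes at most $H/(4\gamma)+2H$ steps in expectation. So (b) holds, and all instances lie in $\mathcal M_3(H,\gamma)$.

### 6.2 The number of roll-outs

Let $\mathcal E$ be the event that the first real action is action 1. Let $\tau$ be the number of roll-out transitions before the first real action, with $\tau=T$ if there is none. All these roll-outs start at $s_1$.

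Under $M_0$, they contain at most $p_w\mathbb E_0\tau$ leaf samples in expectation. This is trivial for $\alpha=2$. For $\alpha=3$, each leaf sample requires its own exit from $w$. Consider the history up to the choice of the first real action. For the least sampled $x$, the relative entropy between its laws under $M_0$ and $M_x$ satisfies

$$\mathrm{KL}\le\frac{3p_wp_\ell\epsilon^2}{N_0}\mathbb E_0\tau\le\frac{C\gamma^\alpha}{HSA}\mathbb E_0\tau.$$

In $M_0$, every policy earns $\frac12$ per step in expectation from $w$. The regret in $M_0$ is therefore at least $\frac12\mathbb E_0\tau+\gamma(T-1)\mathbb P_0(\mathcal E^c)$. In $M_x$, we have $V_T(s_1)\ge T(\frac12+2\gamma)-H$, so the regret is at least $(\gamma T-H)\mathbb P_x(\mathcal E)$.

The Bretagnolle–Huber inequality gives $R\ge\frac{\gamma T}8e^{-\mathrm{KL}}$. Hence

$$\mathbb E_0T_2\ge\mathbb E_0\tau\ge c\,\frac{HSA}{\gamma^\alpha}\ln\frac{\gamma T}{8R}.$$

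Now either $R\ge\gamma T/(8e)$, or the logarithm is at least $1$ and we use $R\ge\frac12\mathbb E_0\tau$. By the assumption on $T$, both cases give $R\ge cHSA/\gamma^\alpha$.

### 6.3 The square-root term

Use the instances of the case $\alpha=2$, but start at $w$, make $s_1$ absorbing, and take $\epsilon=\frac1{10}\sqrt{HN_0/T}$. All pairs are then safe, and the instances lie in $\mathcal M_2(H,\gamma)\subset\mathcal M_3(H,\gamma)$.

Let $N_x$ count all samples of $x$, real or simulated, and choose $x$ with $\mathbb E_0N_x\le T/N_0$. The relative entropy of the whole history is at most $3\epsilon^2T/(HN_0)=0.03$. Pinsker's inequality gives $\mathbb E_xN_x\le T/8+T/8$.

Let $h_0=\pm H/2$ at $s^\pm$ and $h_0=0$ elsewhere. In $M_x$, every reachable pair $x'=(s,a)$ satisfies

$$\mu(x')-\tfrac12+P_{x'}h_0-h_0(s)=\epsilon\,\mathbb I\{x'=x\}.$$

Summing over the real steps bounds the learner's expected reward by $T/2+\epsilon T/4+H/2$. On the other hand, $V_T(w)\ge T/2+\epsilon T/3-H$. Hence $R\ge\epsilon T/12-3H/2\ge c\sqrt{HSAT}$. Together with Section 6.2, this proves Theorem 3. ∎

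## 7. Conclusion

Logarithmically many roll-out transitions suffice for $\tilde O(\sqrt T)$ active regret in every finite MDP, given bounds on its bias span and gain gap. Up to logarithms, the price of irreversibility is additive. It is $HSA/\gamma^2$ when the gain can only fall, and $HSA/\gamma^3$ in general.

**Perspective** Our logarithmic factors are not optimized. Theorem 2 holds at every horizon, but we have proved it optimal only for $T\ge CHSA/\gamma^{\alpha+1}$. Below that threshold, accepting a loss of $\gamma$ in gain can be cheaper than detecting it, and the exact rate remains open.
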